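# Correlated Stochastic Pursuit: A Square-Root Speedup for Sparse Signal Recovery without RIP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a conditioning assumption such as the Restricted Isometry Property (RIP), the standard way to recover a $K$-sparse signal from $M$ measurements is to guess $M$ of the $N$ atoms. This takes about $(N/M)^K$ trials. We halve the exponent. Suppose that $K$ is fixed, any $M$ atoms are linearly independent, and $M$ exceeds a constant depending only on $K$. Then a randomized algorithm recovers any $K$-sparse signal in $(N/M)^{K/2}$ arithmetic operations, times a fixed-degree polynomial in $N$ and the logarithm of a condition number. The result combines two algorithms, both of which also give approximation guarantees for arbitrary dictionaries and noisy data. The first is a polynomial-space stochastic local search that mixes greedy and random steps. It applies when $M\ge N^{\varepsilon}(2K)^{O(1/\varepsilon^2)}$, so $K$ may be a small power of $N$. The second is a collision search that applies when $M\ge(2/\varepsilon)^{O(K/\varepsilon)}$, whatever the value of $N$.

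## 1 Introduction

**Sparse Signal Recovery.** Let $\Phi$ be a real $M\times N$ matrix with columns, or atoms, $\phi_1,\dots,\phi_N$. We observe $y=\Phi x+e$, where $x$ has at most $K$ nonzero entries, and we seek a few atoms that explain $y$. When $e=0$, linear independence alone guarantees that $y$ determines $x$.

**Definition 1 (Independence).** *$\Phi$ is $R$-independent, for $R\le\min(M,N)$, if any $R$ of its columns are linearly independent.*

Uniqueness holds as soon as $R\ge 2K$. Guarantees for fast algorithms such as CoSaMP [16] require much more, typically RIP. An $R$-independent matrix can have columns that are arbitrarily close to dependent. The true atoms may then nearly cancel, so that correlations with $y$ do not reveal them.

Random guessing still works. If $B$ atoms contain the support and $B\le R$, least squares on them returns $x$. A uniform choice succeeds with probability at most $(B/N)^K$. This is information set decoding [18], and in dual form it is RANSAC [8]. Up to factors polynomial in $N$, we know of no faster earlier method for general $R$-independent matrices and real signals.

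**Stochastic Local Search (SLS).** Pal and Mengshoel [17] proposed StoCoSaMP, which at each iteration merges either greedily chosen or uniformly random atoms into the support. In their experiments the mixture does better than either step alone. They suggest that random steps overcome approximate dependencies among atoms when RIP fails, and they leave a theoretical justification open. For satisfiability, SLS does have a worst-case justification: Schöning's walk beats exhaustive search on every $k$-CNF formula [20]. We ask whether a mixture of greedy and random steps can likewise beat random guessing on every dictionary.

**Related Work.** Geometric methods save about one factor of $N$ over exhaustive search [5, 12]. For prediction with an arbitrary Gaussian design, Kelner et al. obtain time $N^{K-\Omega(1/K)}$ [14]. Polynomial-time prediction is possible when the support is random [6], whereas our supports are arbitrary.

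The closest work is by Price, Silwal and Zhou [19]. They use meet-in-the-middle search, with the coefficients drawn from a finite alphabet or a net. Their cost therefore grows like the inverse accuracy raised to a power $\Omega(K)$, and an ill-conditioned matrix can require arbitrarily high accuracy. Our cost is polynomial in the *logarithm* of the inverse accuracy.

On the hardness side, finding the best fit with exactly $K$ atoms takes time $N^{(1-o(1))K}$ under a weighted clique conjecture [11]. There are also barriers to polynomial time when extra atoms are allowed [10, 15].

**Contribution.** We keep the greedy, random, merge and least squares steps of [17], but we change the search space and make the random step *correlated*. Our results concern these new algorithms, not StoCoSaMP itself.

- For any dictionary and any budget $B$ between $\Omega=N^{\varepsilon}(2K/\gamma)^{O(1/\varepsilon^2)}$ and $N$, one polynomial-time run of our local search succeeds with probability at least $(B/N)^{K/2}\Omega^{-K}$. Success means that it finds $B$ atoms whose residual is within a factor $1+\gamma$ of that of a given $K$-sparse signal, up to a precision term (Theorem 1).
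- A collision search needs only $(2/\varepsilon)^{O(K/\varepsilon)}$ atoms for a factor $O(1/\varepsilon)$. Its running time depends on $N$ as $N^{\lceil K/2\rceil+\varepsilon K}$ (Theorem 2).
- For fixed $K$, the two together give exact recovery at cost $(N/R)^{K/2}$, up to polynomial factors, for every $R$-independent matrix with $R\ge(2K)^{O(K^2)}$ (Theorem 3).

## 2 Stochastic Local Search for Arbitrary Dictionaries

**Notation.** We assume $N\ge3$, $K\le N$ and $\|\phi_j\|\le1$. Unmarked norms are Euclidean or spectral. The integer $L\ge1$ is a precision parameter, $c$ is a sufficiently large absolute constant, and every "poly" has absolute degree. Time counts exact real arithmetic operations, including comparisons, square roots, and uniform or Gaussian draws.

### 2.1 Correlated Pursuit

The algorithm in Fig. 1 keeps one candidate list for each of the $K$ unknown atoms. Each iteration first changes the inner product so that no direction is correlated with many candidates. In the new geometry, $y$ may be correlated with a true atom, and then a greedy step can shorten that atom's list. If not, and if $y$ is not yet explained, the true atoms must be cancelling, so two of them are correlated *with each other*. The random step shortens both of their lists at roughly the price of shortening one. This is where the exponent $K/2$ comes from.

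Given $\varepsilon,\gamma\in(0,1]$, define
$$\Omega=N^{\varepsilon}(2K/\gamma)^{c/\varepsilon^2}.$$
For a budget $B\in[\Omega,N]$, the parameters are
$$\delta=\frac{\varepsilon}{10},\quad q=N^{-\delta},\quad t=\lceil\delta^{-2}\rceil,\quad \tau=\frac{\gamma}{4K},\quad \lambda=4^{-L-1},\quad s=\frac{B}{2K},$$
$$m=16\,q^{-4}N^{1/t}(4/\tau)^{2t},\qquad k=\lceil 32K^2m^2/\gamma^2\rceil. \tag{1}$$

```
 1: CorrelatedPursuit(Φ, y, K, B):
 2: G_1, ..., G_K ← {1, ..., N};  T ← ∅
 3: while I = {i : |G_i| > s} is nonempty do
 4:    Π ← projection orthogonal to all atoms in the lists G_i, i ∉ I
 5:    A ← balancing map (Lemma 1) for the vectors Πφ_j,
           with weight m/|G_i| for each i ∈ I and j ∈ G_i
 6:    z ← AΠy;  ν_j ← sqrt(‖AΠφ_j‖² + λ);  ψ_j ← AΠφ_j / ν_j
 7:    k times: draw i ∈ I, then j ∈ G_i, uniformly; add j to T   (Merge)
 8:    if |I| ≥ 2 and a fair coin shows heads then               (Random step)
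 9:       draw distinct i, i' ∈ I uniformly
10:       cover the correlated pairs in G_i × G_i' by rectangles (Lemma 5)
11:       G_i × G_i' ← a uniformly random rectangle of the cover
              (both lists become empty if the cover is empty)
12:    else                                                      (Greedy step)
13:       draw i ∈ I uniformly;  G_i ← {j ∈ G_i : |⟨ψ_j, z⟩| > τ‖z‖}
14: end while
15: T ← T ∪ G_1 ∪ ... ∪ G_K
16: return the least squares fit of y on the atoms in T
```

**Fig. 1.** Correlated Pursuit. In the terminology of [17], the probability of a random step is $P_R=1/2$.

### 2.2 Correlated Pursuit in the SLS Framework

**Definition 2 (States).** *A state is a tuple of lists $(G_1,\dots,G_K)$. A list is open if it has more than $s$ elements, and closed otherwise. Write $\Phi x=\sum_{i=1}^K x_{j_i}\phi_{j_i}$ with distinct $j_i$, padding with zero coefficients if necessary. The state is consistent with $x$ if $j_i\in G_i$ for every $i$.*

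**Definition 3 (Rectangles).** *A rectangle in $U\times V$ is a set $S\times S'$ with $S\subseteq U$ and $S'\subseteq V$. Its area is $|S||S'|/(|U||V|)$. A pair $(a,b)$ is correlated if $|\langle\psi_a,\psi_b\rangle|\ge\tau$.*

The geometry in line 5 comes from a regularized form of Tyler's iteration [21, 22], closely related to Forster's transform [9, 13]. We state it for blocks of atoms, which Section 3 will need.

Let $D_1,\dots,D_n$ be $M\times r$ matrices with columns of norm at most one. Give them positive weights $w_a$ with sum $W$, and let $\lambda>0$. For $C\succ0$, put
$$\Gamma_a(C)=D_a\,(D_a^TC^{-1}D_a+\lambda I)^{-1}D_a^T,\qquad F(C)=I+\sum_a w_a\Gamma_a(C).$$

**Lemma 1 (Balancing).** *In time $n\cdot\mathrm{poly}(M,r,\log(2+W/\lambda))$ one can find $C\succeq I$ with $C\preceq F(C)\preceq2C$. If $A$ is a square matrix with $A^TA=C^{-1}$, then*
$$\|A\|\le1,\qquad \sum_a w_a\,A\,\Gamma_a(C)A^T\preceq2I. \tag{2}$$

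*Proof.* Inversion reverses the semidefinite order, so $F$ preserves it. Start from $C_0=I$ and set $C_{i+1}=F(C_i)$. Since $C_1\succeq C_0$, the sequence is increasing. It is bounded by $(1+Wr/\lambda)I$. Whenever $C_{i+1}\not\preceq2C_i$, the determinant at least doubles, and this can happen at most $M\log_2(1+Wr/\lambda)$ times. Take the first $C_i$ with $C_{i+1}\preceq2C_i$. Then (2) follows from $C\succeq I$ and $ACA^T=I$. ∎

We call $A$ the *balancing map*. The next lemma says that whatever $A$ shrinks is captured by a few random atoms. It is a form of ridge leverage score sampling [1].

**Lemma 2 (Random Merge).** *Let $0<\xi<1$. Draw $k\ge2W^2r/\xi^2$ blocks independently with probabilities $w_a/W$, and let $\mathcal V$ be the span of their columns. With probability at least $1/2$,*
$$\operatorname{dist}(u,\mathcal V)\le(1-\xi)^{-1/2}\|Au\|\qquad\text{for all }u\in\mathbb R^M.$$

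*Proof.* Write $F=F(C)$ and $\Gamma_a=\Gamma_a(C)$. With $Z=AD_a$ we have $A\Gamma_aA^T=Z(Z^TZ+\lambda I)^{-1}Z^T\preceq I$. Hence $\Gamma_a\preceq C\preceq F$, and since $\Gamma_a$ has rank at most $r$, we get $\|F^{-1/2}\Gamma_aF^{-1/2}\|_{\rm Fr}^2\le r$.

Let $\hat F=I+(W/k)\sum\Gamma_a$, where the sum is over the draws. Its mean is $F$, and
$$\mathbb E\,\|F^{-1/2}(\hat F-F)F^{-1/2}\|_{\rm Fr}^2\le W^2r/k\le\xi^2/2.$$
By Markov's inequality, $\hat F\succeq(1-\xi)F\succeq(1-\xi)C$ with probability at least $1/2$. On this event put $v=\hat F^{-1}u$. Then $u-v=(\hat F-I)v\in\mathcal V$, and
$$\|v\|^2\le v^T\hat Fv=u^T\hat F^{-1}u\le\|Au\|^2/(1-\xi).\qquad∎$$

In Fig. 1 we have $r=1$ and $W\le Km$, and the matrix $A\Gamma_aA^T$ belonging to atom $j$ is $\psi_j\psi_j^T$. Thus every open list satisfies
$$\|\psi_j\|\le1,\qquad \frac1{|G_i|}\sum_{j\in G_i}\psi_j\psi_j^T\preceq\frac2m I. \tag{3}$$

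### 2.3 Analysis of Correlated Pursuit

We analyze each kind of step separately and then turn to their mixture.

#### The Greedy Step

**Lemma 3.** *Line 13 retains at most a fraction $q^2$ of $G_i$.*

*Proof.* If $z=0$, it retains nothing. Otherwise (3) and Markov's inequality bound the fraction by $2/(m\tau^2)\le q^2$. ∎

#### The Random Step

Let $U$ and $V$ be two open lists, regarded as disjoint vertex sets, and let $E\subseteq U\times V$ be the set of correlated pairs. Covering all of $U\times V$ takes at least $q^{-2}$ rectangles of area $q^2$. We show that about $q^{-1}$ of them cover $E$.

The proof adapts two ideas from the study of unique games. Local correlation without global correlation forces many large eigenvalues [4], and short random walks then find a small set with poor expansion [3]. We need this for *every* subgraph of $E$, because the true pair may be an atypical edge.

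**Lemma 4 (Dense Rectangle).** *Let $\eta=N^{-1/(2t)}$. Given a nonempty $E'\subseteq E$, one can find in polynomial time a nonempty rectangle $\mathcal R$ with*
$$\operatorname{area}(\mathcal R)\le q^2,\qquad \frac{|E'\cap\mathcal R|}{|E'|}\ge\frac{\eta}{8\ln N}\sqrt{\operatorname{area}(\mathcal R)}.$$

*Proof.* Give each edge of $E'$ mass $1/|E'|$.

*Step 1: removing high degrees.* Call $a\in U$ heavy if its edges have total mass more than $1/(q^2|U|)$, and likewise in $V$. At most a fraction $q^2$ of either side is heavy. If the heavy vertices of one side carry mass at least $1/4$, their product with the other side is the required rectangle.

Otherwise, delete all edges that touch a heavy vertex. Let $\mu(a,b)$ be the remaining mass, whose total is at least $1/2$. Define
$$d(a)=\frac1{|U|}+\sum_b\mu(a,b)\quad(a\in U),\qquad d(b)=\frac1{|V|}+\sum_a\mu(a,b)\quad(b\in V).$$
We regard $d$ as a measure. Each side has measure at most $2$. Also $1/|U|\le d(a)\le2/(q^2|U|)$ on $U$, and likewise on $V$.

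*Step 2: a trace bound.* Define $U\times V$ matrices
$$H_{ab}=\frac{\mu(a,b)}{\sqrt{d(a)d(b)}},\qquad X_{ab}=\sqrt{d(a)d(b)}\,\langle\psi_a,\psi_b\rangle.$$
Then $X=Y_U^TY_V$, where $Y_U$ and $Y_V$ have columns $\sqrt{d(v)}\,\psi_v$. By (3), each factor has squared Frobenius norm at most $2$ and squared spectral norm at most $4/(q^2m)$. So $X$ has nuclear norm at most $2$ and spectral norm at most $4/(q^2m)$. Its Schatten norm of order $2t/(2t-1)$ is therefore at most $2(2/(q^2m))^{1/(2t)}$.

Let $\tilde H_{ab}=H_{ab}\operatorname{sign}(X_{ab})$. Expanding the trace shows that $\operatorname{tr}(\tilde H\tilde H^T)^t\le\operatorname{tr}(HH^T)^t$. Hölder's inequality for Schatten norms now gives
$$\frac\tau2\le\sum_{a,b}\tilde H_{ab}X_{ab}\le2\left(\frac{2\operatorname{tr}(HH^T)^t}{q^2m}\right)^{1/(2t)}.$$
Let $P=\begin{pmatrix}0&H\\H^T&0\end{pmatrix}$. By (1),
$$\operatorname{tr}P^{2t}=2\operatorname{tr}(HH^T)^t\ge(\tau/4)^{2t}q^2m=\frac{16}{\eta^2q^2}=:\Theta.$$

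*Step 3: a concentrated walk.* The matrix $P$ is symmetric and nonnegative, and $P\sqrt d\le\sqrt d$ entrywise. Hence $\|P\|\le1$ by Schur's test, and $\langle\sqrt d,P^i\mathbf 1_v\rangle\le\sqrt{d(v)}$ for every vertex $v$ and every $i$.

We have $\sum_v\|P^t\mathbf 1_v\|^2\ge\Theta$ and $\sum_vd(v)\le4$. So some $v$ satisfies
$$\|P^t\mathbf 1_v\|^2\ge\Theta\,d(v)/4\ge1/N.$$
Consequently $\|P^{i+1}\mathbf 1_v\|\ge\eta\|P^i\mathbf 1_v\|$ for some $0\le i<t$. Let $f$ and $g$ be $P^i\mathbf 1_v$ and $P^{i+1}\mathbf 1_v$, scaled to unit norm. They are nonnegative and live on opposite sides, say $f$ on $U$. Since $\|P^i\mathbf 1_v\|\ge\|P^t\mathbf 1_v\|$,
$$\langle g,Pf\rangle\ge\eta,\qquad\langle\sqrt d,f\rangle\le2/\sqrt\Theta.$$

*Step 4: rounding.* Set to zero the entries of $f$ at which $f/\sqrt d\le\eta^2\sqrt\Theta/8$, and call the result $f_+$. The removed part has squared norm at most $(\eta^2\sqrt\Theta/8)\langle\sqrt d,f\rangle\le\eta^2/4$. Therefore
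$$\langle g,Pf_+\rangle\ge\eta/2,\qquad d(\operatorname{supp}f_+)\le\frac{16}{\eta^2\Theta}=q^2.$$
For $u\ge0$ let $S_u=\{f_+/\sqrt d>u\}$ and $S'_u=\{g/\sqrt d>u\}$. These sets are empty for $u\ge\sqrt N$. Moreover $\int_0^\infty u\,d(S_u)\,\mathrm du=\|f_+\|^2/2\le1/2$. Splitting at $u=1$ and applying Cauchy–Schwarz on $[1,\sqrt N]$ gives
$$\int_0^\infty\sqrt{d(S_u)}\,\mathrm du\le\sqrt2+\tfrac12\sqrt{\ln N}\le2\sqrt{\ln N}.$$
The same bound holds for $S'_u$. On the other hand,
$$\iint\mu(S_u\times S'_{u'})\,\mathrm du\,\mathrm du'=\langle g,Pf_+\rangle\ge\eta/2.$$
So some nonempty level sets $S,S'$ satisfy $\mu(S\times S')\ge\frac{\eta}{8\ln N}\sqrt{d(S)d(S')}$. The area of $S\times S'$ is at most $d(S)d(S')$, and it is also at most $d(S)\le q^2$. We find this rectangle by trying all $v$, all $i$, and all pairs of level sets. ∎

**Lemma 5 (Covering Correlated Pairs).** *In polynomial time one can cover $E$ by at most*
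$$Q=102\,N^{1/(2t)}(\ln N)^2/q$$
*rectangles, each of area at most $q^2$.*

*Proof.* Apply Lemma 4 repeatedly to the edges not yet covered. The fractions of remaining edges removed in successive rounds sum to at most the harmonic number of $|E|$, which is at most $3\ln N$. The resulting cover therefore has
$$\sum_{\mathcal R}\sqrt{\operatorname{area}(\mathcal R)}\le24(\ln N)^2/\eta.$$

It remains to combine small rectangles. Classify the rectangles $S\times S'$ by $(\lfloor\log_2|S|\rfloor,\lfloor\log_2|S'|\rfloor)$. There are at most $6(\ln N)^2$ classes. In a given class, let $\alpha$ and $\beta$ be the largest values of $|S|/|U|$ and $|S'|/|V|$. Every member has area at least $\alpha\beta/4$.

Split the class into batches of size $b=\max(1,\lfloor q/\sqrt{\alpha\beta}\rfloor)$, the last possibly smaller. Replace each batch by $(\bigcup S)\times(\bigcup S')$. This rectangle has area at most $q^2$: by Lemma 4 if $b=1$, and because $b^2\alpha\beta\le q^2$ otherwise. Since $b\ge q/(2\sqrt{\alpha\beta})$, the class yields at most $1+(4/q)\sum\sqrt{\operatorname{area}(\mathcal R)}$ batches, with the sum taken over its members. Summing over the classes gives the bound. ∎

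#### General Case: Mixing the Two Steps

Fix a $K$-sparse $x$, and put $e=y-\Phi x$ and $\Delta=\|e\|+\sqrt\lambda\|x\|$. The following lemma shows that a consistent state always has a useful move.

**Lemma 6.** *In a consistent state with $I\ne\emptyset$, at least one of the following holds:*

(a) $|\langle\psi_{j_i},z\rangle|>\tau\|z\|$ *for some* $i\in I$;

(b) *the pair* $(j_i,j_{i'})$ *is correlated for some distinct* $i,i'\in I$;

(c) $\|z\|\le\Delta/(1-\gamma/4)$.

*Proof.* Suppose that (a) and (b) fail. The projection $\Pi$ annihilates the true atoms in closed lists, so
$$z=\sum_{i\in I}x_{j_i}\nu_{j_i}\psi_{j_i}+A\Pi e,\qquad\|A\Pi e\|\le\|e\|. \tag{4}$$
Let $\omega=\max_{i\in I}|x_{j_i}|\nu_{j_i}$, attained at the atom $j$. The inner product of (4) with $z$ gives
$$\|z\|\le K\tau\omega+\Delta.$$
The inner product with $\psi_j$ gives $\omega\|\psi_j\|^2\le\tau\|z\|+(K-1)\tau\omega+\|e\|$. Also $\omega(1-\|\psi_j\|^2)=|x_j|\lambda/\nu_j\le\sqrt\lambda\|x\|$. Adding these two bounds,
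$$\omega\le\tau\|z\|+(K-1)\tau\omega+\Delta.$$
Thus $\max(\omega,\|z\|)\le K\tau\max(\omega,\|z\|)+\Delta$. Since $K\tau=\gamma/4$, this implies (c). ∎

**Theorem 1 (Square-Root Success Probability).** *Let $\Phi$ and $y$ be arbitrary, let $\varepsilon,\gamma\in(0,1]$, and let $\Omega\le B\le N$. Correlated Pursuit runs in time $\mathrm{poly}(M,N,L)$ and returns a least squares fit $\hat x$ on at most $B$ atoms. For every $K$-sparse $x$, with probability at least $(B/N)^{K/2}\,\Omega^{-K}$,*
$$\|y-\Phi\hat x\|\le(1+\gamma)\|y-\Phi x\|+2^{-L}\|x\|. \tag{5}$$

*Proof.* *Length of a run.* Consider $\Psi=\prod_i\max(|G_i|,q^2s)$. Each iteration multiplies $\Psi$ by at most $q^2$. If no modified list falls below $q^2s$, this follows from Lemmas 3 and 5. Otherwise one factor falls from more than $s$ to $q^2s$, and no factor grows.

Initially $\Psi=N^K$, and always $\Psi\ge(q^2s)^K$. So the number of iterations is at most
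$$h=K+\frac{K\ln(N/s)}{2\ln(1/q)}\le\frac K\delta.$$
By (1), $hk\le N^{10\delta}(2K/\gamma)^{O(1/\delta^2)}\le\Omega/2$. Hence $|T|\le Ks+hk\le B$. Each of $h,k,m,t$ is at most $N$, so the running time is polynomial.

*Success probability.* Put $p=1/(2K^2Q)$ and consider an iteration that starts in a consistent state. We use the three cases of Lemma 6.

- In case (a), with probability at least $1/(2K)\ge p$ the algorithm takes a greedy step on list $i$. The state remains consistent.
- In case (b), with probability at least $p$ it takes a random step on lists $i,i'$ and selects a rectangle containing the true pair. The state again remains consistent.
- In case (c), apply Lemma 2 to line 7, with $u=\Pi y$ and $\xi=\gamma/4$. Closed lists never change, so the final $T$ contains all atoms projected out by $\Pi$. With probability at least $1/2\ge p$, the final residual is at most $(1-\gamma/4)^{-3/2}\Delta\le(1+\gamma)\Delta$, whatever happens later. This implies (5).

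If the loop ends in a consistent state, then $T$ contains the support of $x$, and (5) holds as well. Backward induction on the iteration number shows that (5) has probability at least $p^h$.

Finally, write $p=q/\Lambda$ with $\Lambda=204K^2N^{1/(2t)}(\ln N)^2$. Since $q^h=q^K(s/N)^{K/2}$,
$$p^h\ge(B/N)^{K/2}\left(\sqrt{2K}\,N^{\delta}\Lambda^{1/\delta}\right)^{-K}.$$
We have $1/t\le\delta^2$ and $\ln N\le\delta^{-2}N^{\delta^2}$. So the quantity in the last parentheses is at most $N^{4\delta}(2K)^{O(1/\delta^2)}\le\Omega$. ∎

Restarting $\lceil(N/B)^{K/2}\Omega^K\rceil$ times and keeping the smallest residual gives (5) with probability at least $1/2$, in polynomial space. If $2K/\gamma\le N^{\varepsilon^3/c}$, then $\Omega\le N^{2\varepsilon}$, so the speedup persists when $K$ is a small power of $N$.

## 3 Collision Search for Small Budgets

Theorem 1 needs a budget that grows with $N$. We remove this requirement by storing all half-supports and searching for two that fit together.

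### 3.1 Collision Pursuit

Assume $y\neq0$ and let $r=\lceil K/2\rceil$. For each $r$-subset $a$ of the atoms, we keep a *block* $\Phi_a$. For each $r$-subset $b$, we keep a *query* $\mathcal W_b=\operatorname{span}(y,\Phi_b)$. A good $K$-sparse fit corresponds to a block whose span nearly intersects a query.

We hash random vectors from these subspaces by random hyperplanes [7]. As in data-dependent hashing [2], we adapt to the contents of each bucket, here by balancing again. This lets us guess coefficients to only constant accuracy at each level.

In this section the parameters are
$$\theta=\frac{\varepsilon}{32},\quad \ell=\left\lceil\frac{(2r+1)\log_2(10/\theta)}{\theta}\right\rceil,\quad m=8(3/2)^\ell,\quad k=\lceil8m^2r\rceil,$$
$$h=\left\lfloor\frac{r\ln N}{\ell\ln(4/3)}\right\rfloor+1,\qquad\sqrt\lambda=2^{-L}\theta/3.$$

One run builds a tree of depth at most $h$. The root holds all blocks and all queries. A node with a nonempty list $\mathcal A$ of blocks and a list $\mathcal B$ of queries does the following.

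1. **Balance.** Compute the balancing map $A$ for $\mathcal A$, with weights $m/|\mathcal A|$.
2. **Merge.** Draw $k$ blocks uniformly from $\mathcal A$, and let $T$ be the set of their atoms. For each $b\in\mathcal B$, fit $y$ by least squares on $T\cup b$. Stop here if the depth is $h$.
3. **Guess directions.** Work in $\mathbb R^M\oplus\bigoplus_{a\in\mathcal A}\mathbb R^r$. For each block $a$, draw a uniform unit vector $p_a$ from the subspace $\{(A\Phi_au,\sqrt\lambda\,u):u\in\mathbb R^r\}$, whose second component lies in the summand belonging to $a$. For each query $b$, draw a uniform unit vector $p'_b$ from $A\mathcal W_b\subseteq\mathbb R^M$.
4. **Split.** Draw $\ell$ standard Gaussian vectors. Send each block and each query to the child indexed by the signs of its $\ell$ inner products with them.

All draws are independent. The run returns the fit with the smallest residual.

### 3.2 Analysis of Collision Pursuit

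Fix a $K$-sparse $x$, and again let $e=y-\Phi x$ and $\Delta=\|e\|+\sqrt\lambda\|x\|$. Split the entries of $x$ into two parts, so that $\Phi x=\Phi_{a^*}x'+\Phi_{b^*}x''$ for some $r$-subsets $a^*,b^*$, with $\|x'\|\le\|x\|$. Put $w=y-\Phi_{b^*}x''\in\mathcal W_{b^*}$.

**Lemma 7.** *Suppose that a node holds the block $a^*$, the query $b^*$, and $n\ge1$ other blocks. Suppose also that $\|Aw\|>2\Delta/\theta$. With probability at least $8^{-\theta\ell}$, the split sends $a^*$ and $b^*$ to the same child, together with at most $(3/4)^\ell n$ other blocks.*

*Proof.* Since $\|A\|\le1$, the vectors $(A\Phi_{a^*}x',\sqrt\lambda x')$ and $(Aw,0)$ are within distance $\Delta$. Their angle is therefore at most $\arcsin(\theta/2)\le\theta$.

The unit sphere of $\mathbb R^i$ has a $(\theta/2)$-net of size at most $(5/\theta)^i$. So a uniform unit vector lies within angle $\theta$ of a given direction with probability at least $(\theta/5)^i$. It follows that $p_{a^*}$ and $p'_{b^*}$ make an angle of at most $3\theta$ with probability at least $(\theta/5)^{2r+1}$. Condition on any such pair.

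A random hyperplane separates two vectors at angle $\varphi$ with probability $\varphi/\pi$. Hence the pair stays together with probability at least $(1-\theta)^\ell\ge4^{-\theta\ell}$.

For $a\ne a^*$, the $\mathbb R^M$ component of $p_a$ has second moment $A\Gamma_aA^T/r$. By (2),
$$\sum_{a\ne a^*}\mathbb E\langle p_a,p'_{b^*}\rangle^2\le2(n+1)/m.$$
So in expectation at most $8(n+1)/m$ of these inner products exceed $1/2$. A block whose inner product is at most $1/2$ follows $b^*$ with probability at most $(2/3)^\ell$. The expected number of other blocks that follow $b^*$ is thus at most
$$(n+1)\left(8/m+(2/3)^\ell\right)\le4n(2/3)^\ell.$$
This number exceeds $(3/4)^\ell n$ with probability at most $4(8/9)^\ell$. That is at most $\frac12 4^{-\theta\ell}$, because $\theta\le1/32$ and $\ell\ge32$.

The desired event therefore has probability at least $\frac12(\theta/5)^{2r+1}4^{-\theta\ell}$. By the choice of $\ell$, this is at least $8^{-\theta\ell}$. ∎

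**Theorem 2 (A Budget Independent of $N$).** *Let $\Phi$ and $y$ be arbitrary, let $\varepsilon\in(0,1]$, and put $B_0=(2/\varepsilon)^{cK/\varepsilon}$. In time*
$$N^{\lceil K/2\rceil+\varepsilon K}\,\mathrm{poly}(B_0,M,L),$$
*Collision Pursuit with restarts returns a least squares fit $\hat x$ on at most $B_0$ atoms. For every $K$-sparse $x$, with probability at least $1/2$,*
$$\|y-\Phi\hat x\|\le\frac{96}{\varepsilon}\|y-\Phi x\|+2^{-L}\|x\|.$$

*Proof.* The claimed bound equals $3\Delta/\theta$. Follow the nodes that hold both $a^*$ and $b^*$. There are three cases at such a node.

- If $a^*$ is the only block, the merge step finds a residual of at most $\|e\|$.
- If $\|Aw\|\le2\Delta/\theta$, apply Lemma 2 with $u=w$ and $\xi=1/2$. With probability at least $1/2$, the fit on $T\cup b^*$ has residual at most $\sqrt2\|Aw\|\le3\Delta/\theta$.
- Otherwise Lemma 7 applies.

Since $(3/4)^{\ell h}N^r<1$, the first case holds after $h$ successful splits. So one run succeeds with probability at least
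$$p_0=\tfrac12\,8^{-\theta\ell h}\ge\tfrac12\,8^{-\theta\ell}N^{-8\theta r}\ge N^{-\varepsilon K/4}/B_0.$$
We make $\lceil1/p_0\rceil$ runs.

Each fit uses at most $r(k+1)=2^{O(\ell)}\le B_0$ atoms. At each depth, a block or query belongs to at most one node, and each $p_a$ has at most $M+r$ nonzero coordinates. One run therefore costs $(h+1)N^r\,\mathrm{poly}(B_0,M,L)$. The time bound follows from $h=O(K\ln N)$ and $\ln N\le(2/\varepsilon)N^{\varepsilon/2}$. ∎

## 4 Exact Recovery

Let $\Phi$ be $R$-independent, and let $\sigma>0$ be the smallest singular value among its submatrices with $R$ columns. Let $x\neq0$ be $K$-sparse, with smallest nonzero magnitude $x_{\min}$. We assume that the algorithm is given an integer $L\ge1$ with
$$2^L>\frac{\|x\|}{\sigma\,x_{\min}}.$$
For rational $\Phi$ and $y=\Phi x$, determinant bounds supply such an $L$ that is polynomial in the input length.

**Theorem 3 (Recovery without RIP).** *Under these assumptions, $x$ can be recovered exactly from $y=\Phi x$, with probability at least $1/2$, in each of the following cases. Here $\varepsilon\in(0,1]$, and $\Omega$ is taken with $\gamma=1$.*

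(i) *If $R\ge\Omega+K$, the time is $(2N/R)^{K/2}\,\Omega^K\,\mathrm{poly}(M,N,L)$ and the space is polynomial.*

(ii) *If $R\ge B_0+K$, the time is $N^{\lceil K/2\rceil+\varepsilon K}\,\mathrm{poly}(M,L)$.*

(iii) *If $R\ge(2K)^{cK^2}+K$, the time is*
$$(2K)^{O(K^3)}\,(N/R)^{K/2}\,\mathrm{poly}(M,N,L).$$

*Proof.* Suppose that $\hat x$ is the least squares fit on a set $T$ of at most $R-K$ atoms, and that its residual is at most $2^{-L}\|x\|$. Then $x-\hat x$ is $R$-sparse, so
$$\|x-\hat x\|\le2^{-L}\|x\|/\sigma<x_{\min}.$$
Hence $T$ contains the support of $x$. The atoms in $T$ are independent, so $\hat x=x$.

Part (i) now follows from Theorem 1 with $B=R-K\ge R/2$. Part (ii) follows from Theorem 2.

For (iii), take $\varepsilon=1/K$, so that $B_0=(2K)^{cK^2}$ and $\Omega^K=N(2K)^{cK^3}$. If $R\ge\Omega+K$, use (i). Otherwise $R\le2\Omega$, and we use (ii) together with
$$N^{\lceil K/2\rceil+1}\le(N/R)^{K/2}(2\Omega)^{K/2}N^{3/2}\le(2K)^{O(K^3)}(N/R)^{K/2}N^2.\qquad∎$$

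**Relation to $K$-SUM.** Fix $M\ge2K$. Draw $N$ vectors uniformly from $\mathbb Z_J^M$ with $J=N^{M+1}$, and reveal the sum of $K$ of them. Viewed as integer vectors, they form an $M$-independent matrix with probability at least $1-M/N$, by the Schwartz–Zippel lemma and a union bound. Guessing the carries, for which there are at most $K^M$ choices, gives an instance of exact recovery with $L=O(\log N)$. Any improvement of the exponent for constant $M$ would therefore transfer to this planted $K$-SUM problem, whose classical meet-in-the-middle exponent is $\lceil K/2\rceil$. Theorem 3(ii) approaches that exponent with unknown real coefficients and a worst-case matrix.

## 5 Conclusion

A mixture of greedy and random steps provably beats random guessing without RIP, provided that the budget is large enough relative to $K$. After balancing, the greedy step can miss an unexplained signal only if two true atoms are correlated. All correlated pairs can be covered by about the square root of the number of rectangles that arbitrary pairs require. Collision search extends the speedup to budgets that do not depend on $N$.

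Our bounds count arithmetic operations and have large constants, and we make no claim about practical performance. They do not cover the proportional regime $M=\Theta(K)$ used in the phase diagrams of [17]. Whether the exponent can be halved for every $O(K)$-independent matrix remains open.
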